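\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{againlinear}{Theorem~\ref{th:linear}}
\newtheorem*{againdefect}{Proposition~\ref{pr:defect}}
\newtheorem*{againasymptotic}{Theorem~\ref{th:asymptotic}}

\newcommand{\E}{\mathrm{E}}
\newcommand{\oS}{\overline{S}}
\newcommand{\dKL}{d_n^{\mathrm{KL}}}

\begin{document}

\title{A Simple Proof of Manipulation Robustness\\ for Linear Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A collaborative filtering system learns from ratings that anyone can submit,
including people who wish to mislead it. Yan and Van Roy showed that if the
system's algorithm is {\it linear} and a fraction $r$ of its data is
manipulated, then the average Kullback-Leibler distortion over a user's first
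$n$ ratings is at most $\frac1n\ln\frac1{1-r}$. We prove this by an induction
that examines a single rating. The proof quotes no property of
Kullback-Leibler divergence and never computes the probability of a ratings
history. It needs fewer ingredients than the classical telescoping argument,
though it rests on the same cancellation. We also give a short proof of their
bound for {\it asymptotically linear} algorithms.
\end{abstract}

\section{Introduction}

Online stores rely on collaborative filtering (CF) to predict a customer's
opinion of a product from the opinions of other customers. Since identities
are cheap to create, some of those opinions may have been planted by a seller.
The designer of such a system needs to know how far planted ratings can move
its predictions.

Yan and Van Roy \cite{YV} answered this question for {\it linear CF
algorithms}, whose model of a pooled data set is the weighted average of their
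models of its parts. Their main theorem is that
$$\text{distortion}\le\frac1n\ln\frac1{1-r},$$
where manipulators supply a fraction $r$ of the data and distortion is
averaged over a user's first $n$ ratings. Nothing is assumed about how the
manipulators behave. Our aim is to prove this theorem, in full generality,
from as little as possible.

The argument can be told in terms of a budget. Suppose that the honest model
is everywhere at most $c$ times the corrupted one, and call $\ln c$ the
budget. Since both models have total mass one, the budget is never negative.
Now let the user give a rating to which the two models assign probabilities
$a$ and $b$. The distortion measure charges $\ln(a/b)$ for it. Conditioning on
the rating turns $c$ into $cb/a$, so the budget drops by exactly the amount
charged. Total distortion therefore cannot exceed the initial budget, and
linearity lets us start from $c=1/(1-r)$. For instance, if $r=0.1$, $a=0.5$,
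and $b=0.48$, the budget $\ln(10/9)$ splits into a charge of $\ln(25/24)$ and
a remainder of $\ln(16/15)$.

The size of this simplification should not be overstated. The theorem is an
instance of a classical bound on Bayesian prediction, and the simplest earlier
proof that we know, due to Hutter \cite{Hutter}, already takes only a few
lines. Ours removes his manipulations of $n$-fold sums and products. It is
simpler in the sense of needing fewer intermediate facts, but it is about as
long on the page and introduces no new mechanism. The saving in length comes
in the companion theorem of \cite{YV} on asymptotically linear algorithms,
where one application of Jensen's inequality replaces a long convergence
argument.

Section \ref{se:related} reviews earlier proofs, and Section \ref{se:model}
recalls the model. Section \ref{se:cf} states the results and compares the
proofs, and Section \ref{se:conclusion} concludes. The complete proof of the
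main theorem is Appendix \ref{app:linear}, which depends only on the
definitions.

\section{Related Work}\label{se:related}

The model and both theorems below are due to Yan and Van Roy \cite{YV}. We
follow the numbering of their preprint; the journal version is \cite{VY}. To
prove the main theorem, they extend the sum of divergences from $n$ products
to all products, using the nonnegativity of Kullback-Leibler (KL) divergence,
and convert it into one divergence by the chain rule (their Lemma 3). They
then bound that divergence by linearity (their Lemma 4). Gossner and Tomala
\cite{GT} use related entropy bounds to study learning from mistaken beliefs.

That a mixture predicts any of its components with bounded total divergence
goes back to Solomonoff \cite{Solomonoff}. Hutter \cite[Section 3.1]{Hutter}
simplified the proof to a telescoping computation, which we reproduce in
Section \ref{su:discussion}. The same cancellation is standard in online
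prediction with logarithmic loss \cite[Chapter 9]{CL}, where our $1/c$ would
be called the posterior weight of the honest model.

The closest precedent for our induction hypothesis is in Lattimore, Hutter,
and Sunehag \cite[proof of Theorem 3]{LHS}. They observe that a conditioned
mixture is again a mixture, and deduce from Solomonoff's bound that the
expected divergence still to come is at most the logarithm of the inverse
posterior weight. We use this observation in the opposite direction, to prove
the bound itself. Conditioning on the first step is the usual device of
dynamic programming, and we claim neither idea as new.

For asymptotically linear algorithms, the longest step in \cite{YV} is Lemma
5, which says that a small divergence forces a small expected absolute
log-likelihood ratio. That lemma also follows from an inequality of Pinsker
and Barron \cite{Barron}. Our argument needs neither result. Li and Teng
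\cite{LT} recently studied predictors within divergence $\delta$ of a mixture,
and bounded their total divergence under a component of weight $w$ by
$\frac{e}{e-1}\left(\ln\frac1w+\frac{\delta}{w}\right)$. Our Proposition
\ref{pr:defect} is an estimate of the same kind, but it retains the
coefficient one on $\ln\frac1w$, as the asymptotic theorem requires.

\section{Model}\label{se:model}

We recall the setting of \cite{YV}, with lighter notation.

\subsection{Ratings Vectors}

There are $N$ products and a finite set $\oS$ of possible ratings. A {\it type}
is a vector in $\oS^N$, which records an opinion of every product. A {\it
ratings vector} is an element of $S^N$, where $S=\oS\cup\{?\}$ and a question
mark stands for a missing rating. {\it Training data} is a finite list $W$ of
ratings vectors. Given $W$, a product $j$, and a user's ratings vector $x$, a
CF algorithm $p$ returns a probability mass function (PMF) $p_{j,x,W}$ over
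$\oS$ as its prediction of that user's rating of $j$.

\subsection{Distortion Measure}

Write the training data as $(Y,Z)$, where $Y$ is honest and $Z$ is
manipulated. An {\it active user} starts from the vector $x^0$ of question
marks and inspects products in an order $\nu=(\nu_1,\ldots,\nu_N)$. At step
$k$, the user draws a rating from $p_{\nu_k,x^{k-1},Y}$ and enters it in
$x^{k-1}$ to form $x^k$. For $1\le n\le N$, the {\it KL distortion} is
$$\dKL(p,\nu,Y,Z)=\frac1n\sum_{k=1}^n
\E\left[D\left(p_{\nu_k,x^{k-1},Y}\,\big\|\,p_{\nu_k,x^{k-1},(Y,Z)}\right)\right].$$
Here $D(a\|b)=\sum_{s:a_s>0}a_s\ln(a_s/b_s)$, which is infinite if
$b_s=0<a_s$ for some $s$.

\section{Collaborative Filtering Algorithms}\label{se:cf}

We now define three classes of algorithms, state the distortion bounds, and
compare our proof with its predecessors.

\subsection{Probabilistic Collaborative Filtering Algorithms}

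A {\it probabilistic} algorithm fits to $W$ a PMF $\psi^W$ over types. Its
prediction $p_{j,x,W}$ is the distribution of the $j$th coordinate under
$\psi^W$, conditioned on the type agreeing with the ratings present in $x$.
If that event has probability zero, the prediction may be arbitrary, as may
$\psi^W$ if $W$ is empty.\footnote{In \cite{YV}, $\psi^W$ is written
$\hat\psi^{p,W}_{\oS}$ and is the marginal of a joint PMF over types and
ratings vectors. Conditioning on $x$ has the meaning given here in the proof
of their Lemma 3 and in both of their probabilistic algorithms. The pattern of
question marks cannot also be treated as evidence. Otherwise, take one
product, binary ratings, and $\psi^W$ uniform for all $W$. If only type $1$
can leave the product unrated under $Y$, and only type $0$ can under $(Y,Z)$,
then a linear algorithm has infinite distortion.}

\subsection{Linear Collaborative Filtering Algorithms}

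A probabilistic algorithm is {\it linear} if, for all lists $W_1$ and $W_2$ of
lengths $M_1$ and $M_2$,
$$(M_1+M_2)\,\psi^{(W_1,W_2)}=M_1\psi^{W_1}+M_2\psi^{W_2}.$$
The main result of \cite{YV} is the following.

\begin{theorem}\label{th:linear}
Let $p$ be a linear CF algorithm, and let $Z$ make up a fraction $r<1$ of the
training data $(Y,Z)$. For every order $\nu$ and every $1\le n\le N$,
$$\dKL(p,\nu,Y,Z)\le\frac1n\ln\frac1{1-r}.$$
\end{theorem}

\noindent The proof is in Appendix \ref{app:linear}. It treats each value of
the first rating separately, so it applies unchanged when the system chooses
each product in light of the user's earlier ratings.

The bound is attained. With binary ratings, let $\psi^W$ be the empirical
distribution of $W$ after question marks are replaced by zeros. Let all honest
ratings be $1$ and all manipulated ratings be $0$. The first prediction then
contributes $\ln\frac1{1-r}$, which exhausts the budget, and the later ones
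contribute nothing.

\subsection{Asymptotically Linear Collaborative Filtering Algorithms}
\label{su:asymptotic}

For a probabilistic algorithm and any $r\in[0,1]$, we measure the departure
from linearity by
$$\delta_r(Y,Z)=D\left((1-r)\psi^Y+r\psi^Z\,\big\|\,\psi^{(Y,Z)}\right).$$
Exceeding the bound of Theorem \ref{th:linear} by a given amount requires a
definite departure.

\begin{proposition}\label{pr:defect}
Let $p$ be a probabilistic CF algorithm, $r\in[0,1)$, and $t>0$. If
$n\,\dKL(p,\nu,Y,Z)\ge\ln\frac1{1-r}+t$, then
$\delta_r(Y,Z)\ge(1-r)(t-1+e^{-t})$.
\end{proposition}

Let $\Psi$ be a set of PMFs over $\oS^N\times S^N$. Given $\mu,\pi\in\Psi$ and
$r\in[0,1]$, draw $l\sim\mathrm{Binomial}(m,r)$. Let $Y_m$ and $Z_m$ consist
of $m-l$ and $l$ independent samples from the $S^N$-marginals of $\mu$ and
$\pi$, respectively. The algorithm is {\it asymptotically linear with respect
to $\Psi$} if, for all such $\mu$, $\pi$, and $r$, we have
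$\delta_r(Y_m,Z_m)\to0$ in probability as $m\to\infty$. Proposition
\ref{pr:defect} immediately yields Theorem 2 of \cite{YV}.

\begin{theorem}\label{th:asymptotic}
Let $p$ be asymptotically linear with respect to $\Psi$, and generate
$(Y_m,Z_m)$ from $\mu,\pi\in\Psi$ and $r\in[0,1)$. For every order $\nu$,
every $1\le n\le N$, and every $\epsilon>0$,
$$\lim_{m\to\infty}
\Pr\left(\dKL(p,\nu,Y_m,Z_m)\ge\frac1n\ln\frac1{1-r}+\epsilon\right)=0.$$
\end{theorem}

\noindent Appendix \ref{app:asymptotic} contains both proofs.

\subsection{Discussion}\label{su:discussion}

To see what the induction saves, consider Hutter's computation in the present
setting. Put $P=\psi^Y$ and $Q=\psi^{(Y,Z)}$, and write $s_{1:k}$ for the
first $k$ ratings. Then
\begin{align*}
n\,\dKL
&=\sum_{k=1}^n\sum_{s_{1:k}}P(s_{1:k})
  \ln\frac{P(s_k\mid s_{1:k-1})}{Q(s_k\mid s_{1:k-1})}
 =\sum_{s_{1:n}}P(s_{1:n})
  \ln\prod_{k=1}^n\frac{P(s_k\mid s_{1:k-1})}{Q(s_k\mid s_{1:k-1})}\\
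&=\sum_{s_{1:n}}P(s_{1:n})\ln\frac{P(s_{1:n})}{Q(s_{1:n})}
 \le\ln\frac1{1-r}.
\end{align*}
The first equality identifies the law of the user's history with a marginal of
$P$. The second extends every inner sum to histories of length $n$ and
exchanges the order of summation. The third collapses two products. Together
they prove the chain rule, after which a divergence between joint PMFs remains
to be bounded.

Both this proof and that of \cite{YV} thus evaluate a sum of divergences
before estimating it. The evaluation can be skipped, because a hypothesis of
the form $P\le cQ$ survives conditioning and so the estimate can serve as its
own induction hypothesis. Table \ref{ta:compare} lists what each proof uses.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Ingredient & \cite{YV} & \cite{Hutter} & Appendix \ref{app:linear}\\
\hline
Nonnegativity of KL divergence & yes & no & no\\
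Law of a history of several ratings & yes & yes & no\\
Chain rule, quoted or derived & yes & yes & no\\
Bound on a divergence between joint PMFs & yes & yes & no\\
Update of $c$ after one rating & no & no & yes\\
\hline
\end{tabular}
\caption{Ingredients in three proofs of Theorem \ref{th:linear}.}
\label{ta:compare}
\end{table}

\section{Conclusion}\label{se:conclusion}

The robustness of linear CF algorithms can be read off from the effect of one
rating: what it adds to the distortion, it removes from the budget. Linearity
serves only to set the initial budget. A designer can therefore obtain the
same guarantee from any probabilistic algorithm for which
$\psi^{(Y,Z)}\ge(1-r)\psi^Y$.

\appendix

\section{Proofs}

For PMFs $P$ and $Q$ over types, let $T_n(P,Q)$ denote the sum in the
definition of KL distortion, with $P$ and $Q$ in place of $\psi^Y$ and
$\psi^{(Y,Z)}$. Thus $T_0=0$ and $n\,\dKL=T_n(\psi^Y,\psi^{(Y,Z)})$. The list
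of $n$ inspected products is left out of the notation, and each bound on $T_n$
is asserted for all such lists. Inequalities between PMFs are pointwise.

\subsection{Results for Linear Collaborative Filtering Algorithms}
\label{app:linear}

\begin{againlinear}
Let $p$ be a linear CF algorithm, and let $Z$ make up a fraction $r<1$ of the
training data $(Y,Z)$. For every order $\nu$ and every $1\le n\le N$,
$$\dKL(p,\nu,Y,Z)\le\frac1n\ln\frac1{1-r}.$$
\end{againlinear}

\begin{proof}
Linearity gives $\psi^Y\le\frac1{1-r}\psi^{(Y,Z)}$, so it suffices to show
that $P\le cQ$ implies $T_n(P,Q)\le\ln c$. We use induction on $n$. The case
$n=0$ holds because summing $P\le cQ$ gives $c\ge1$.

For $n\ge1$, let $a_s$ and $b_s$ be the probabilities under $P$ and $Q$ that
the first product is rated $s$. Only ratings with $a_s>0$, and hence $b_s>0$,
occur. Conditioning on $s$ discards the same types from $P$ and $Q$ and
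divides the remaining masses by $a_s$ and $b_s$. The conditioned PMFs
therefore satisfy $P_s\le(cb_s/a_s)\,Q_s$. They generate all later
predictions, so separating the first term of $T_n$ from the rest gives
\begin{equation}\label{eq:step}
T_n(P,Q)=\sum_s a_s\left(\ln\frac{a_s}{b_s}+T_{n-1}(P_s,Q_s)\right).
\end{equation}
By induction, each bracket is at most $\ln(a_s/b_s)+\ln(cb_s/a_s)=\ln c$.
\end{proof}

\subsection{Results for Asymptotically Linear Collaborative Filtering Algorithms}
\label{app:asymptotic}

Without exact linearity there may be no useful constant $c$, and here we do
use the chain rule. Lemma \ref{le:total} is Lemma 3 of \cite{YV}, which we
reprove for completeness.

\begin{lemma}\label{le:total}
If $Q>0$ wherever $P>0$, then $T_n(P,Q)\le D(P\|Q)$.
\end{lemma}

\begin{proof}
For $n=0$, the inequality $\ln y\ge1-1/y$ gives
$D(P\|Q)\ge\E_P[1-Q/P]\ge0$. For $n\ge1$, identity (\ref{eq:step}) still
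holds, since $a_s>0$ implies $b_s>0$. On the support of $P_s$ we have
$P/Q=(a_s/b_s)(P_s/Q_s)$, and so
$$D(P\|Q)=\sum_s a_s\left(\ln\frac{a_s}{b_s}+D(P_s\|Q_s)\right).$$
Comparing this with (\ref{eq:step}) completes the induction.
\end{proof}

\begin{againdefect}
Let $p$ be a probabilistic CF algorithm, $r\in[0,1)$, and $t>0$. If
$n\,\dKL(p,\nu,Y,Z)\ge\ln\frac1{1-r}+t$, then
$\delta_r(Y,Z)\ge(1-r)(t-1+e^{-t})$.
\end{againdefect}

\begin{proof}
Put $P=\psi^Y$, $Q=\psi^{(Y,Z)}$, and $R=(1-r)\psi^Y+r\psi^Z$. We may assume
that $\delta_r(Y,Z)=D(R\|Q)$ is finite. Then $u=\ln(R/Q)$ is finite on the
support of $R$, which contains that of $P$. Lemma \ref{le:total} and
$R\ge(1-r)P$ give
$$n\,\dKL\le D(P\|Q)\le\ln\frac1{1-r}+\E_P[u],$$
so $\E_P[u]\ge t$. The function $g(y)=y-1+e^{-y}$ is nonnegative and convex on
the real line, and increasing for $y\ge0$. Hence
$$\delta_r(Y,Z)=\E_R[u]\ge\E_R[g(u)]\ge(1-r)\,\E_P[g(u)]
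\ge(1-r)\,g\left(\E_P[u]\right)\ge(1-r)\,g(t).$$
The first inequality holds because $\E_R[e^{-u}]$ is the $Q$-probability of
the support of $R$, which is at most one. The second uses $R\ge(1-r)P$ and
$g\ge0$, and the third is Jensen's.
\end{proof}

\begin{againasymptotic}
Let $p$ be asymptotically linear with respect to $\Psi$, and generate
$(Y_m,Z_m)$ from $\mu,\pi\in\Psi$ and $r\in[0,1)$. For every order $\nu$,
every $1\le n\le N$, and every $\epsilon>0$,
$$\lim_{m\to\infty}
\Pr\left(\dKL(p,\nu,Y_m,Z_m)\ge\frac1n\ln\frac1{1-r}+\epsilon\right)=0.$$
\end{againasymptotic}

\begin{proof}
By Proposition \ref{pr:defect} with $t=n\epsilon$, the event in question
implies $\delta_r(Y_m,Z_m)\ge(1-r)\,g(n\epsilon)$. The right side is a
positive constant, and the left side tends to zero in probability.
\end{proof}

\end{document}
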